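# Non-excludable Mechanisms for DAOs with Publicly Ranked Members

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized autonomous organization (DAO) that bids for a public good must collect the price from members whose values are private. With $n$ members, the standard incentive compatible mechanism loses a factor of about $\ln n$ in welfare and may deny access to some of them. Optimal regrouping raises the bid but destroys incentive compatibility. We ask what a DAO can achieve if it knows the *order* of its members' values and nothing else. We consider deterministic, individually rational, budget-balanced mechanisms, and we do not require equal treatment.

We first give a two-level grouping, depending only on $n$, that is group-strategyproof and loses a factor of $(1+o(1))\ln\ln n$. This is asymptotically optimal among fixed hierarchies of any depth, and among all group-strategyproof mechanisms with nonnegative payments that serve members at their critical bids.

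We then remove exclusion altogether. An ex post incentive compatible mechanism gives access to every member and bids the total value minus the second-highest value. No non-excludable ex post incentive compatible mechanism with a finite welfare ratio bids more on any profile that respects the order. Finally, we give a dominant-strategy mechanism that excludes nobody when the bids respect the order. It loses a factor of at most 38, which tends to 1 as the largest member's share of the total value tends to 0.

## 1 Introduction

Smart contracts let many people pool their money and enter an auction as one bidder. Such a DAO typically bids for something that all its members can enjoy at once, as ConstitutionDAO did at Sotheby's in 2021. From its members' reports, the DAO must decide how much to bid, who gets access, and who pays what.

Bahrani, Garimidi and Roughgarden [1] modeled this as a two-level mechanism. Their DAO splits the price equally among the largest set of members who can afford it, and excludes the rest. This approximates the optimal welfare within the harmonic number $H_n\approx\ln n$, which they show is best possible under equal treatment.

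Chen and Zhou [3] pointed out that exclusion conflicts with the nature of a public good. They showed that subgroups can raise the bid and widen access, and they computed the optimal grouping. That grouping is not incentive compatible, and they left full non-excludability as an open problem.

Our starting point is a feature of their solution. The optimal subgroups are intervals in the order of the values, and a member manipulates them by underbidding her way into a larger subgroup. But the order may be much easier to learn than the values. For instance, if value is an unknown increasing function of past token holdings, the DAO knows who values the good more without knowing by how much. We therefore ask:

> *If the ranking of the members is public, how much can a DAO truthfully bid, and must it exclude anyone?*

### 1.1 Our Contributions

We measure a mechanism by the worst-case ratio of the members' total value to the DAO's bid, over value profiles that respect the ranking. This is the welfare loss in the auction. The table summarizes our results for deterministic, individually rational, budget-balanced mechanisms with nonnegative payments. Equal treatment is not required, and the guarantees in the table assume that the ranking is correct.

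| Incentive requirement | Exclusion | Best ratio |
|---|---|---|
| Group-strategyproof, serving members at their critical bids | Allowed | $(1+o(1))\ln\ln n$ |
| Group-strategyproof | Only if bids violate the ranking | $n$ |
| Dominant strategies | Never | $n$ |
| Dominant strategies | Only if bids violate the ranking | Between 2 and 38 |
| Ex post incentive compatible | Never | $2$ |

In Section 3, we fix the subgroups of [3] before the bids are made. Subgroups of slowly growing size achieve the ratio in the first row. The matching lower bound shows that further fixed levels cannot improve the leading term.

In Section 4, we turn to non-excludability. Under ex post incentive compatibility, a DAO with values $v_1\ge\dots\ge v_n$ can serve everyone and bid
$$v_1+v_3+v_4+\dots+v_n .$$
Among such mechanisms with a finite ratio, this bid is optimal on every ranked profile. If one member may receive a rebate, we also determine the optimal bid for every partial ranking and for approximate rankings. A ranking that is correct up to a factor $\kappa$ gives ratio exactly $1+\kappa$. We then construct the dominant-strategy mechanism of the fourth row, whose ratio tends to 1 when no single member is significant.

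### 1.2 Related Work

**DAOs in Auctions.** The closest works are [1] and [3]. Both sort the members by their bids and assume no public order. Besides grouping, [3] reduces exclusion by introducing collective utilities and partial access. We keep quasi-linear utilities and binary access.

**Public Good Provision.** Without exclusion, voluntary financing fails in large populations with independent values when the cost grows fast enough [11,16]. Dominant strategies, individual rationality and exact budget balance essentially force fixed individual thresholds when the lowest types get zero utility [9]. Known remedies use a correlated prior known to the designer [4,8], or study Bayesian equilibria when the social value is known to be large [2]. We use no prior. Balancing a budget through an agent whose report does not affect the decision is the sink idea of Green and Laffont [7]; see also [14]. In Section 4, the ranking is what makes the sink's payment affordable.

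**Cost Sharing.** The shares in a two-level DAO are those of the Owen value [15]. Lemma 1 is an instance of the group-strategyproofness of cross-monotonic cost sharing [12,13], and Lemma 2 uses an indifference argument of the kind found in [12]. Dobzinski et al. [5] proved a logarithmic lower bound on social cost using independent equal-revenue values. We adapt their argument to values that are correlated by the ranking.

**Ordered Bidders.** Leonardi and Roughgarden [10] introduced a public order of bidders into prior-free revenue maximization. Pricing some bidders from the bids of others is standard in that area, and Fiat et al. [6] studied the incentive problems caused by cancelling a sale. Our requirements differ: the payments must total exactly the price, and everyone must be served.

## 2 Preliminaries

We use the model of [1,3]. One good is sold to DAOs in a second-price auction. Fix a DAO with members $[n]$, $n\ge2$. Member $i$ has value $v_i\ge0$ and bids $b_i\ge0$. Let $V=\sum_i v_i$, and let $P>0$ be the highest competing bid.

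A deterministic lower-level mechanism submits a bid $WTP(b)$, and the DAO wins if $WTP(b)\ge P$. Thus the DAO under study wins exact ties; as in [3], we regard ties between DAOs as non-generic. The mechanism then sets an access $x_i\in\{0,1\}$ and a payment $p_i$ for each member, both zero if the DAO loses. Member $i$ is *served* if $x_i=1$, and her utility is $v_ix_i-p_i$. The mechanism $M_\ell$ of [1] bids $\max_t t\,b_{(t)}$, where $b_{(t)}$ is the $t$-th highest bid. It serves the top $t^*=\max\{t: t\,b_{(t)}\ge P\}$ members at $P/t^*$ each.

A profile is **ranked** if $v_1\ge\dots\ge v_n$. The labels are public and fixed before bidding, so this is an assumption about values. Members may submit any bids. We use the following properties, each required for every $P$.

1. *Feasibility:* payments are nonnegative, $p_i\le b_ix_i$ (individual rationality), and $\sum_ip_i=P$ when the DAO wins (budget balance).
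2. *Ex post incentive compatibility (IC):* at every ranked $v$, no member gains by misreporting while the others are truthful.
3. *Dominant-strategy IC:* truthful bidding is optimal for every value, whatever the others bid. This is the notion in [1,3].
4. *Group-strategyproofness:* at no profile can a coalition misreport so that one of its members gains and none loses. *Pair-proofness* requires this only for ranked values, ranked reports, and coalitions of at most two members.
5. *Non-excludability:* everyone is served whenever the DAO wins. *Non-excludability on ranked bids* requires this only for ranked $b$.
6. *Closedness:* for fixed $b_{-i}$, the set of bids at which $i$ is served is closed. That is, a member is served at her critical bid; compare upper semi-continuity in [1].

The **ratio** of a mechanism is
$$\rho=\sup\{V/WTP(v): v\ne0\text{ ranked}\}.$$

The auction's welfare ratio is at least $\rho$, since a lone rival with value just above $WTP(v)$ wins. Conversely, in each of our mechanisms, the members served at a winning ranked profile have total value at least $WTP(v)$. Indeed, they include those served at price $WTP(v)$, who can pay that amount. So if every DAO is ranked and runs one of them with ratio at most $\rho$, the auction's welfare is within a factor $\rho$ of optimal.

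## 3 Fixed Subgroups in a Ranked DAO

### 3.1 Fixed Hierarchies

A *fixed hierarchy* is a rooted tree, chosen before bidding, whose leaves are the members. Every internal node runs $M_\ell$ on its children. It reports their aggregated bid upward and divides among them any price that it is charged. Trees of depth two are the groupings of [3].

**Lemma 1.** *Every fixed hierarchy is feasible, closed and group-strategyproof. Lowering the price never removes a member's access.*

All proofs for this section are in Appendix A.

### 3.2 The Grouping Algorithm

**Algorithm 1 (Rank Grouping).** The input is $n$ and an integer $r\ge1$.

1. Set $a=1$.
2. While $a\le n$, form the subgroup $\{a,\dots,a+\lceil a/r\rceil-1\}\cap[n]$ and increase $a$ by $\lceil a/r\rceil$.

For $r=1$ this is essentially the doubling pattern that [3, Fig. 2] applies to harmonic values. The next theorem shows that such a pattern works for all ranked profiles at once.

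### 3.3 Analysis of the Grouping Algorithm

**Theorem 1.** *Algorithm 1 forms $k\le1+(r+1)\ln n$ subgroups and has ratio at most $(1+1/r)H_k$. For $r=\lceil\ln\ln n\rceil$ and $n\to\infty$, this is at most $\ln\ln n+\ln\ln\ln n+O(1)$.*

The lower bound applies to a much larger class of mechanisms.

**Theorem 2.** *For all sufficiently large $n$, every feasible, closed, pair-proof mechanism has ratio at least $\ln\ln n-3\ln\ln\ln n-2$.*

The reason is that a ranking leaves about $\ln n/\ln\ln n$ intervals whose total values can vary independently. Pair-proofness prevents the mechanism from using some members of an interval to raise the prices of the others. Each interval then behaves like a single unranked bidder.

**Corollary 1.** *The best ratio of a fixed hierarchy of any depth is $(1+o(1))\ln\ln n$, and two levels achieve this bound.*

## 4 Non-excludable Mechanisms for Ranked DAOs

We now require incentive compatibility only for individual members. All proofs for this section are in Appendix B.

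### 4.1 An Ex Post Incentive Compatible Mechanism

Put $b_j=0$ for $j>n$ and $Z_j=\sum_{t\ge j}b_t$. Mechanism $M_E$ bids
$$WTP(b)=\begin{cases}b_1+Z_3,& b\text{ ranked},\\ 0,&\text{otherwise.}\end{cases}$$
If the DAO wins, everyone is served. Let $\sigma=WTP(b)-P$. For $i\ne2$, let $i^+$ be the next index other than 2, so that $1^+=3$ and $i^+=i+1$ for $i\ge3$. Define
$$g_i=\min\{P,Z_{i^+}\}-\min\{P,Z_{i^++1}\}.$$
The payments are
$$p_i=\max\{b_i-\sigma,\ g_i\}\quad(i\ne2),\qquad p_2=P-\sum_{i\ne2}p_i .$$

Starting from the bottom, each member is charged the next member's bid until the price is covered. A member pays more only if the DAO needs a higher bid from her to win. Member 2 pays the remainder.

**Example.** Take the values $100,90,\dots,20$ from [3], which total 540. Mechanism $M_\ell$ bids 300, whereas $M_E$ bids 450. At $P=400$, all nine members are served, and they pay $80,50,70,60,50,40,30,20,0$.

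### 4.2 Analysis of the Mechanism

**Theorem 3.** *$M_E$ is feasible, ex post IC and non-excludable. It bids $V-v_2$ on every ranked profile and has ratio 2.*

We prove optimality in a more general setting. Let the public information be numbers $a_{ij}\ge0$ for $i<j$, meaning that $v_i\ge a_{ij}v_j$. This includes every partial order, labeled by a linear extension. With $f_n=0$, define
$$f_i(v)=\max_{j>i}a_{ij}v_j,\qquad D=\{v\ge0: v_i\ge f_i(v)\ \forall i\},\qquad W^*(v)=v_1+\sum_{i\ge2}f_i(v).$$
Properties "on $D$" are those of Section 2 with $D$ in place of the ranked profiles.

**Theorem 4.** *Consider individually rational, budget-balanced mechanisms, with negative payments allowed, that are ex post IC and non-excludable on $D$. Each one with a finite ratio on $D$ satisfies $WTP(v)\le W^*(v)$ for all $v\in D$. Moreover, one such mechanism bids $W^*$ on all of $D$, and in it only member 2's payment can be negative.*

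**Corollary 2.** *For the mechanisms of Theorem 4:*

*(a) With an exact ranking, a finite ratio implies $WTP(v)\le V-v_2$ for all ranked $v$. Hence $M_E$ is optimal.*

*(b) If it is known only that $v_i\ge v_j/\kappa$ for all $i<j$, where $\kappa\ge1$, the best ratio is $1+\kappa$.*

*(c) With no public information, the ratio is infinite.*

Stronger incentive requirements have a cost.

**Proposition 1.** *Let a mechanism be feasible and non-excludable on ranked bids.*

*(a) If it is pair-proof, then $\rho\ge n$.*

*(b) If it is dominant-strategy IC and non-excludable on all bids, then $\rho\ge n$.*

*(c) If it is dominant-strategy IC and $n\ge3$, it cannot bid $V-v_2$ on all ranked profiles.*

The bounds in (a) and (b) are attained by bidding $b_1$, charging only member 1, and serving everyone.

### 4.3 A Dominant-Strategy Mechanism

By Proposition 1(b), a good dominant-strategy mechanism must sometimes exclude. Our mechanism $M_D$ does so only when the bids violate the ranking, which never happens under truthful bidding if the ranking is correct. It gives three jobs to different members: deciding whether to win, setting the shares, and paying most of the price.

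**Roles.** Member 1 is the *anchor*. Let
$$m_j=j(j+1),\qquad N_j=m_j^2,\qquad s_j=N_j+3+2m_j .$$
Cut members $2,3,\dots$ in order into blocks $B_1,\dots,B_q$ of sizes $s_1,\dots,s_q$, with $q\ge0$ as large as possible. Leftover members have no role.

In rank order, $B_j$ consists of $N_j$ *payers*, three *meters*, and $m_j$ pairs. Each pair is a *sponsor* followed by a *tester*. The pairs $e$ of $B_j$ have weights $\omega_e=1/m_j,2/m_j,\dots,1$ and rates $c_e=\omega_e/N_j$. Note that $\sum_ec_e\le\sum_{j\le q}1/m_j<1$.

**Aggregation.** Given $b$ and $P$, a member of pair $e$ *passes* if she bids at least $c_eP$. Let $F_j$ be the largest weight of a pair in $B_j$ whose tester passes, or 0 if there is none. Let $w_j$ be the median of the three meter bids in $B_j$. Put
$$F=\sum_jF_j,\qquad C=\sum_jN_jw_j,\qquad R=P\Big(1-\sum_{e:\text{ both members pass}}c_e\Big)\in(0,P].$$
The blocks are *ready* if $F\ge1$, $C>0$, and every payer of every $B_j$ bids at least $Rw_j/C$.

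The bid $WTP(b)$ is the largest $P$ at which the blocks are ready or $b_1\ge P$, and it is 0 if there is none. As $P$ grows, $F$ is nonincreasing and eventually zero, $R$ is increasing, and both are left-continuous. So the largest such price exists, and *the DAO wins exactly when the blocks are ready or $b_1\ge P$*.

**Algorithm 2 (Access and Payments).** Each member $i$ receives a quote $t_i$, computed without her own bid.

1. The anchor is *billed* $P$ if the blocks are not ready.
2. A payer of $B_j$ is billed $Rw_j/C$ if $C>0$ and the blocks would be ready were she to bid this amount.
3. Call a tester *decisive* if $b_1<P$ and $F$ would be below 1 were she not to pass. The *debtor* of a pair is its tester if she is decisive, and its sponsor otherwise. The debtor of $e$ is billed $c_eP$ if her partner passes and the blocks would be ready were the debtor to pass.
4. A billed member's quote is her bill. An unbilled member's quote is 0 if the DAO wins whatever she bids, and $\infty$ otherwise.
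5. If $b_i\ge t_i$, member $i$ is served and pays $t_i$. Otherwise $x_i=p_i=0$.

The testers certify that the payers can afford the price. The medians keep any one meter from making it unaffordable. The sponsors make $R$ monotone in $P$, which lets the DAO express its decision as a single bid.

**Theorem 5.** *$M_D$ is feasible and dominant-strategy IC on all profiles, and it is non-excludable on ranked bids. For every ranked $v\neq0$,*
$$\frac{V}{WTP(v)}\le\min\Big\{38,\ 1+148\,(v_1/V)^{1/6}\Big\}.$$

## 5 Future Directions

A correct public ranking is enough for a DAO to serve all its members and bid a constant fraction of their value. We have not determined the best constant for dominant strategies, and we did not optimize the bound 38. We also leave open the second-order term in Corollary 1, and whether Theorem 2 needs closedness. For applications, the most useful next step would be a dominant-strategy mechanism for approximate rankings, or a guarantee that survives a few badly misranked members.

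## A Missing Proofs for Section 3

**Lemma 1.** (Restated) *Every fixed hierarchy is feasible, closed and group-strategyproof. Lowering the price never removes a member's access.*

*Proof.* For $i\in S\subseteq[n]$, let $1/\xi_i(S)$ be the product, over the proper ancestors of $i$, of the number of children whose subtrees meet $S$. The shares $\xi_i(S)$ sum to 1, and each weakly decreases as $S$ grows. Call a nonempty set $S$ *affordable* at $P$ if $b_i\ge P\xi_i(S)$ for all $i\in S$.

We claim that the DAO wins exactly when an affordable set exists. In that case the served set $S^*$ is affordable, contains every affordable set, and pays the amounts $P\xi_i(S^*)$. We use induction on depth; a leaf is trivial.

If the root wins and serves $k^*$ children, then by the maximality of $k^*$ these are exactly the children bidding at least $P/k^*$. Each serves a set that is affordable at $P/k^*$ in its subtree. Their union is affordable at $P$ and makes the claimed payments.

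Conversely, let an affordable set $S$ meet $k$ children. By induction each of them bids at least $P/k$, so the root wins and $k\le k^*$. The parts of $S$ are then also affordable at $P/k^*$ in their subtrees, and by induction they are served. This proves the claim.

Feasibility, closedness and monotonicity in the price follow directly. Now suppose a coalition misreports, none of its members loses, and a nonempty set $S'$ is served. Then nobody in $S'$ pays more than her true value, so $S'$ is affordable under truthful bids. Hence $S'\subseteq S^*$ and $\xi_i(S')\ge\xi_i(S^*)$ for $i\in S'$, and nobody gains. If the DAO loses instead, nobody gains either. $\square$

**Theorem 1.** (Restated) *Algorithm 1 forms $k\le1+(r+1)\ln n$ subgroups and has ratio at most $(1+1/r)H_k$. For $r=\lceil\ln\ln n\rceil$ and $n\to\infty$, this is at most $\ln\ln n+\ln\ln\ln n+O(1)$.*

*Proof.* The starting ranks grow by a factor of at least $1+1/r$, and $\ln(1+1/r)\ge1/(r+1)$. This bounds $k$.

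Let $v$ be ranked, and put $v_t=0$ for $t>n$. The subgroup containing $i$ ends no later than $\varphi(i)=i+\lceil i/r\rceil-1$. Subgroup $j$ has a bid $WTP^j$ of at least its size times its lowest value, so
$$\sum_{j=1}^kWTP^j\ge\sum_{i\ge1}v_{\varphi(i)}.$$
The map $\varphi$ enumerates the positive integers not divisible by $r+1$. Each omitted value is the smallest in its run of $r+1$ consecutive values. So the right side is at least $rV/(r+1)$.

The $j$-th highest subgroup bid is at most $WTP(v)/j$, so the left side is at most $H_k\,WTP(v)$. This gives the ratio. The last statement follows from $H_k\le1+\ln k$. $\square$

We will use the following standard fact about feasible mechanisms.

**Fact 1.** *Fix the other bids and let $y<y'$. Suppose that a member with either value cannot gain by reporting the other. If she is served at $y$, then she is served at $y'$ at the same price.*

Indeed, at value $y'$ she can obtain positive utility by reporting $y$, so she must be served. If the two prices differed, she would choose the cheaper report at both values.

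Let $U_i(v)$ be the utility of member $i$ when everyone is truthful.

**Lemma 2.** *Consider a feasible, closed, pair-proof mechanism. If ranked profiles $v,v'$ differ only in that $v'_j>v_j$, then $U_i(v')\ge U_i(v)$ for all $i\ne j$.*

*Proof.* Suppose first that $j$ has the same access at $v$ and $v'$. Her payment is then also the same, by Fact 1 or by feasibility. If $U_i(v)>U_i(v')$, the pair $\{i,j\}$ would profit from reporting $v$ at the true profile $v'$.

Otherwise $j$ is served at $v'$ but not at $v$. All profiles between the two are ranked. By closedness, there is a least $t\in(v_j,v'_j]$ at which she is served. Her price there is at most $t$ by individual rationality. It is at least $t$, since otherwise she would gain by reporting $t$ when her value is slightly lower.

At value $t$ she is therefore indifferent between reporting $t$ and $v_j$. Pair-proofness gives $U_i(t,v_{-j})\ge U_i(v)$, and the first case gives $U_i(v')\ge U_i(t,v_{-j})$. $\square$

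**Theorem 2.** (Restated) *For all sufficiently large $n$, every feasible, closed, pair-proof mechanism has ratio at least $\ln\ln n-3\ln\ln\ln n-2$.*

*Proof.* Set
$$\lambda=\ln\ln n,\qquad h=\lfloor\lambda^{-3}\ln n\rfloor,\qquad L=\lfloor\lambda^{-1}\ln n\rfloor,\qquad P=(1+1/\lambda)L .$$
For large $n$ we have $h\ge2$ and $h^L\le n$. So we can cut an initial segment of the members into consecutive intervals $I_1,\dots,I_L$ with $|I_j|=h^{j-1}$.

Fix $\eta\in(0,1)$ and numbers $1\ge\gamma_1>\dots>\gamma_n\ge1-\eta$. For $X\in[1,h]^L$, define
$$v_i(X)=\gamma_iX_j/h^{j-1}\quad(i\in I_j),$$
and give the remaining members value 0. Every $v(X)$ is ranked.

*1. Raising an interval does not raise its prices.* Suppose $i\in I_j$ is served at $v(X)$ at price $p$, and $X'$ is obtained from $X$ by increasing $X_j$. We claim that $i$ is served at $v(X')$ at a price of at most $p$.

By splitting the increase into finitely many steps, we may assume $X'_j/X_j\le\min_t\gamma_t/\gamma_{t+1}$. The members of $I_j$ can then be raised to their new values in any order, with every intermediate profile ranked. Raise $i$ first. By Fact 1 her utility becomes $v_i(X')-p>0$. By Lemma 2 it does not fall when the others are raised. This proves the claim.

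*2. The DAO often loses.* Draw the $X_j$ independently from $\{1,\dots,h\}$, with $\Pr[X_j\ge y]=1/y$ for each such $y$. Fix $X_{-j}$ and $i\in I_j$, and let $y$ be the least value of $X_j$ at which $i$ is served, if there is one. By part 1, her expected payment is at most
$$\frac{y}{h^{j-1}}\cdot\frac1y=\frac1{|I_j|}.$$
The expected total payment is thus at most $L$. By budget balance, the DAO loses with probability at least $1-L/P=1/(\lambda+1)$.

*3. The total value is rarely small.* We have $\mathbb E X_j=H_h$ and $\mathbb E X_j^2=\sum_{y\le h}(2y-1)/y\le2h$. By Chebyshev's inequality,
$$\Pr\Big[\sum_jX_j\le L(H_h-1)\Big]\le 2h/L=O(\lambda^{-2}).$$
For large $n$ this is below $1/(\lambda+1)$. Hence some losing profile has $V\ge(1-\eta)L(H_h-1)$. Letting $\eta\to0$ and using $H_h\ge\ln(h+1)\ge\lambda-3\ln\lambda$, we obtain
$$\rho\ge\frac{\lambda-3\ln\lambda-1}{1+1/\lambda}\ge\lambda-3\ln\lambda-2.\qquad\square$$

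Corollary 1 follows from Lemma 1 and Theorems 1 and 2.

## B Missing Proofs for Section 4

**Theorem 3.** (Restated) *$M_E$ is feasible, ex post IC and non-excludable. It bids $V-v_2$ on every ranked profile and has ratio 2.*

*Proof.* Budget balance and non-excludability hold by definition. Since $v_2\le v_1\le WTP(v)$, the ratio is at most 2, with equality at $(1,1,0,\dots,0)$.

*1. Feasibility.* Suppose the DAO wins, so $b$ is ranked and $\sigma\ge0$. For $i\neq2$ we have $0\le g_i\le b_{i^+}\le b_i$, and hence $0\le p_i\le b_i$. It remains to show $0\le p_2\le b_2$.

Case 1: $Z_3\ge P$. Then $\sigma\ge b_1$, so $p_i=g_i$ for all $i\ne2$. These terms telescope to $\min\{P,Z_3\}=P$, and $p_2=0$.

Case 2: $Z_3<P$. Then $\sigma<b_1$ and $g_i=b_{i^+}$. With $d_i=b_i-b_{i^+}\ge0$, we have $p_i=b_i-\min\{\sigma,d_i\}$. Therefore
$$p_2=\sum_{i\ne2}\min\{\sigma,d_i\}-\sigma .$$
Since $\sum_{i\ne2}d_i=b_1>\sigma$, the sum of the minima is at least $\sigma$, so $p_2\ge0$. The term for $i=1$ is at most $\sigma$, so $p_2\le\sum_{i\ge3}d_i=b_3\le b_2$.

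*2. Incentive compatibility.* Let $v$ be ranked. A losing report gives utility 0, and the truthful report gives at least 0. A report by member 2 either loses or leaves the outcome unchanged.

For $i\ne2$, neither $g_i$ nor $b_i-\sigma=P-\sum_{j\ne2,i}b_j$ depends on $b_i$. So all her winning reports have the same price. If the truth wins, she cannot improve on it. If the truth loses, then $v_i<P-\sum_{j\ne2,i}v_j$, and every winning report costs more than $v_i$. $\square$

**Theorem 4.** (Restated) *Consider individually rational, budget-balanced mechanisms, with negative payments allowed, that are ex post IC and non-excludable on $D$. Each one with a finite ratio on $D$ satisfies $WTP\le W^*$ on $D$. One such mechanism bids $W^*$ on $D$, and in it only member 2's payment can be negative.*

*Proof.* *1. Upper bound.* Let $v\in D$ and $P=WTP(v)>0$. Choose $y\ge\max\{v_1,\rho P\}$, where $\rho$ is the ratio on $D$. The profile $v'=(y,v_{-1})$ lies in $D$ and wins.

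At $v'$, any member $i\ge2$ could report $f_i(v)$. The resulting profile lies in $D$ and has total value at least $\rho P$, so it still wins. She would be served and would pay at most $f_i(v)$. By IC, $p_i(v')\le f_i(v)$.

Likewise, member 1 could report $v_1$, be served, and pay at most $v_1$. So $p_1(v')\le v_1$. Adding these bounds and using budget balance gives $P\le W^*(v)$.

*2. Construction.* Bid $W^*(b)$ if $b\in D$, and 0 otherwise. The formula for $W^*$ is continuous and nondecreasing on all nonnegative vectors. When the DAO wins, let
$$\theta_i=\min\{z\ge0:W^*(z,b_{-i})\ge P\}\le b_i .$$
Serve everyone, and charge
$$p_1=\theta_1,\qquad p_i=\max\{\theta_i,f_i(b)\}\ \ (i\ge3),\qquad p_2=P-\sum_{i\ne2}p_i .$$
Then $0\le p_i\le b_i$ for $i\ne2$. Since $\theta_1\ge P-\sum_{i\ge2}f_i(b)$, we also have $p_2\le f_2(b)\le b_2$.

Neither $W^*$ nor any payment formula involves $b_2$, so member 2 cannot gain by misreporting. For $i\ne2$, all winning reports have the same price, which is at least $\theta_i$. If the truth loses at $v\in D$ and some report wins, then $\theta_i>v_i$. So the mechanism is ex post IC on $D$. $\square$

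*Proof of Corollary 2.* In (a), $f_i(v)=v_{i+1}$, so $W^*=V-v_2$. In (b), $v_2\le\kappa v_1$ and $v_{i+1}\le\kappa f_i(v)$, so $V\le(1+\kappa)W^*$. Equality holds at $(1,\kappa,0,\dots,0)$. In (c), $W^*=v_1$, which can be zero while $V>0$. $\square$

*Proof of Proposition 1.* For (a) and (b), assume $\rho<\infty$. Fix $0<z<P$ and $y\ge\max\{P,\rho P\}$. The profile $(y,0,\dots,0)$ wins, and member 1 pays $P$. Raise members $2,\dots,n$ to $z$, in this order. By Fact 1 the raised member remains served at the same price, so the DAO keeps winning and everyone is served.

In (a), the raised member is indifferent between her two reports. Pair-proofness, applied in both directions, shows that no other payment changes.

In (b), the members can be raised in any order with the DAO still winning. So at $(y,z,\dots,z)$, each $i\ge2$ could bid 0 and still be served, and therefore pays 0.

In both cases member 1 pays $P$ at $(y,z,\dots,z)$. If $(z,\dots,z)$ won, she could report $z$ and pay less. Hence $WTP(z,\dots,z)<P$. Letting $z\to P$ gives $\rho\ge n$.

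For (c), suppose the bid is always $V-v_2$. Let $P=1$, and let all members after the third have value 0. At $(0.6,0.5,0.4)$ the DAO wins, but it loses if $v_1$ or $v_3$ is slightly lower. So members 1 and 3 pay their full values, and member 2 is served for free.

By dominant-strategy IC, member 2 is also served for free at $(0.6,0.01,0.4)$. There, feasibility forces members 1 and 3 to be served at their full values. The same argument applies to $(0.7,0.01,0.3)$. Consequently, at $(0.7,0.01,0.4)$, member 1 is served at price $0.6$ and member 3 at price $0.3$. The payments total at most $0.91$, contradicting budget balance. $\square$

**Theorem 5.** (Restated) *$M_D$ is feasible and dominant-strategy IC on all profiles, and it is non-excludable on ranked bids. For every ranked $v\ne0$, $V/WTP(v)\le\min\{38,\ 1+148(v_1/V)^{1/6}\}$.*

We first show that the testers do certify affordability.

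**Lemma 3.** *Suppose $b$ is ranked, or differs from a ranked profile only in the bid of one meter. If $F\ge1$, then $C\ge P$ and every payer of $B_j$ bids at least $w_j$. In particular, the blocks are ready, and the payers could afford their shares for any value of $R$ in $(0,P]$.*

*Proof.* At least two meters of $B_j$ have their original bids, and the median $w_j$ lies between those two. So $w_j$ is at most the bid of each payer of $B_j$, and at least the bid of each tester of $B_j$.

If the tester of a pair $e$ in $B_j$ passes, then $N_jw_j\ge N_jc_eP=\omega_eP$. Hence $C\ge FP\ge P$, and $Rw_j/C\le w_j$ whenever $R\le P$. $\square$

*Proof of Theorem 5.* We divide the proof into four parts.

*1. Incentive compatibility and individual rationality.* Readiness does not depend on $b_1$. The quantities $R,w_j,C$ do not depend on the payers' bids. The identity of a pair's debtor does not depend on either bid in that pair. It follows that each $t_i$ is independent of $b_i$. Every member faces a nonnegative take-it-or-leave-it price, so truthful bidding is dominant and individually rational.

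*2. Budget balance.* If a billed payer or debtor is served, the blocks are ready. If a billed anchor is served, then $b_1\ge P$. If an unbilled member is served, the DAO wins by step 4. So nobody is served or charged when the DAO loses.

If the blocks are ready, the anchor is unbilled. All payers are billed and served, and together they pay $R$. A pair $e$ pays $c_eP$ if both its members pass, and nothing otherwise. The total is $P$.

If the DAO wins but the blocks are not ready, the anchor pays $P$. No other billed member is served, so the total is again $P$.

*3. Non-excludability.* Let $b$ be ranked and winning. We first check that every billed member is served.

- If the anchor is billed, the blocks are not ready, so $b_1\ge P$.
- If a payer is billed, then $F\ge1$, and Lemma 3 shows that she can pay.
- If a sponsor is billed, her tester passes. She bids at least as much as her tester, so she passes too.
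- If a tester is billed, she is decisive, so $b_1<P$. The blocks must then be ready, so $F\ge1$. Being decisive, she passes.

We next check that every unbilled member has quote 0. If the anchor is unbilled, the blocks are ready whatever she bids. For the other members the claim is immediate if $b_1\ge P$.

So assume $b_1<P$. Then the blocks are ready, and all payers are billed. Every decisive tester passes, as does her sponsor, so she is billed too. The remaining members are of three kinds.

- A meter cannot destroy readiness, by Lemma 3.
- A sponsor or non-decisive tester cannot bring $F$ below 1, and does not affect $C$ or any $w_j$. She can move $R$ only within $(0,P]$, which preserves readiness by Lemma 3.
- A leftover member affects nothing.

Each of them has quote 0 when unbilled, so everyone is served.

*4. The ratio.* Let $v\ne0$ be ranked, and let $W=WTP(v)\ge v_1$. Take any $P>W$. The DAO loses, so $F<1$ by Lemma 3.

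Let $z_j$ be the lowest value in $B_j$. Since $F_j<1$, block $B_j$ has a pair of weight $F_j+1/m_j$, and its tester does not pass. Thus $N_jz_j<(F_j+1/m_j)P$. For any integer $J\ge1$ we have $\sum_{j\ge J}1/m_j=1/J$. Summing over the blocks and letting $P$ decrease to $W$ gives
$$\sum_{j=J}^{q}N_jz_j\le(1+1/J)\,W .$$

Each member of $B_{j+1}$ has value at most $z_j$. The leftover members number fewer than $s_{q+1}$ and can be treated as an incomplete block $B_{q+1}$. Therefore, with the last sum empty if $J>q$,
$$V\le\Big(1+\sum_{j=1}^{J}s_j\Big)v_1+\sum_{j=J}^{q}s_{j+1}z_j .$$
From $m_j\le2j^2$ we get $s_j\le11j^4$. From $m_{j+1}=(1+2/j)m_j\le3m_j$ and $m_j\ge2j$ we get
$$\frac{s_{j+1}}{N_j}=\Big(1+\frac2j\Big)^2+\frac{2m_{j+1}+3}{m_j^2}\le1+\frac8j+\frac8{m_j}\le1+\frac{12}j .$$
Combining these bounds,
$$V\le12J^5v_1+\Big(1+\frac{12}J\Big)\Big(1+\frac1J\Big)W\le12J^5v_1+\Big(1+\frac{25}J\Big)W .$$

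Choose $J=\lfloor(W/v_1)^{1/6}\rfloor\ge1$. Then $J^5v_1\le W/J$, so
$$V\le(1+37/J)\,W\le38\,W .$$
Finally, $J\ge\frac12(W/v_1)^{1/6}\ge\frac14(V/v_1)^{1/6}$, because $W\ge V/38$. This gives $V/W\le1+148\,(v_1/V)^{1/6}$. $\square$
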